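# Private Information Delivery with Coded but Unsplit Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

In private information delivery (PID), servers deliver one of $K$ messages to a user who must not learn its index. If each server stores $M$ whole messages, then with enough servers the capacity is $M/K$. We ask what happens if each server instead stores $M$ linear combinations of whole messages over $\mathbb F_q$, $q=p^m$. The number of servers and the message length remain unrestricted.

We show that linear schemes have rate at most $mM/(K+(m-1)M)$. This is tight for $m=1$, where it equals $M/K$, and asymptotically tight as $p\to\infty$. Nonlinear answers do exponentially better. Over every field and for $M\ge 9$, they achieve rate $1-K2^{-(M-1)/7}$ with a linear decoder and a number of servers exponential in $MK$. Together with an information theoretic converse, this shows that the capacity is $1-2^{-\Theta(M)}$ for fixed $q$ and $14\log_2K+1\le M<K$. For fixed $q$, the storage needed for a fixed rate in $(0,1)$ is $M=\Theta(K)$ with linear schemes, but $M=\Theta(\log K)$ with arbitrary answers and a linear decoder. With nonlinear decoders, $M=1$ gives rates approaching $1$ when $K$ is fixed and $q$ is a growing prime.

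## 1 Introduction

Consider servers that hold $K$ records and wish to release one of them without disclosing which one it is. Sun [1] introduced this problem and showed that if each server stores $M$ of the records, the best rate is $M/K$, once there are enough servers. The model of [1] excludes two things: splitting a message among servers, and storing coded messages. Splitting makes the problem trivial, because a server with its own part of every message can just send the right part. Vaidya and Rajan [2] studied a restricted form of splitting, in which each message is encoded by itself and its pieces go to a limited number of servers.

This leaves the other exclusion. *Does coding help if messages cannot be split?* We let a server store $M$ combinations such as $W_1+W_4+W_7$, with the same coefficients at every symbol position. Replication is a special case.

At first the answer appears to be no. We will see that over a prime field, no linear scheme beats $M/K$, whatever the storage code. However, the answers need not be linear, and this changes the problem completely.

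As an example, work over $\mathbb F_2$ and take one server for each $u\in\mathbb F_2^M$ of weight three. Suppose Server $u$ holds $y=x+zu$, where $z$ is a desired bit and $x\in\mathbb F_2^M$ is interference from other messages. Let it compute a quadratic function of $y$,
$$u_1y_2y_3+y_1u_2y_3+y_1y_2u_3=(u_1x_2x_3+x_1u_2x_3+x_1x_2u_3)+z\,u_1u_2u_3. \tag{1}$$
The last term equals $z$ at one server and $0$ at all others. The bracket is a linear function of $u$, so across the $\binom M3$ servers it occupies only $M$ dimensions. Other triples of coordinates can carry other desired bits, and their interference falls in the same $M$ dimensions. A product construction turns this into a PID scheme of rate at least
$$\Big(1-\frac{6}{(M-1)(M-2)}\Big)^K .$$
For $K=1000$ and $M=100$ this exceeds $0.53$, while replication and all linear schemes are limited to $0.1$.

The main contribution of this work is a version of (1) in high degree and in every characteristic, where the interference occupies an exponentially small fraction of the dimensions. As a result, $O(\log K)$ coded messages per server give a rate close to $1$. We show that this order is optimal for linear decoders over any fixed field. We also bound the rate of linear schemes, sharply for prime fields and in large characteristic, and show that nonlinear decoders give a further gain over large prime fields.

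Low-bandwidth recovery from coded data has been studied for repair [3], [4] and for function evaluation [5]. There the decoder may depend on what is being recovered, which privacy forbids here. Nonlinear codes are known to beat linear ones in network coding [6], index coding [7] and Reed–Solomon repair [4]. The halving of degree in (1) was suggested by the Croot–Lev–Pach lemma [8]. Other borrowed ideas are credited where they are used.

*Notation: $[a:b]=\{a,\dots,b\}$. We write $\mathbb F=\mathbb F_q$, where $q=p^m$ and $p$ is prime, and $\mathrm{Tr}$ for the trace from $\mathbb F$ to $\mathbb F_p$. For a vector or matrix $X$, $X^{(r)}$ is obtained by raising every entry to the power $p^r$. Unit vectors are denoted by $e_i$, and $1(\cdot)$ is the indicator function.*

## 2 Problem Statement

The messages $W_1,\dots,W_K$ are independent and uniform on $\mathbb F^L$. They form the rows of a $K\times L$ matrix $W$. There are $N$ servers, and Server $n$ stores
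$$S_n=\mathbf E_nW,\qquad \mathbf E_n\in\mathbb F^{M\times K},\qquad 1\le M<K.$$
The servers share a finite random variable $Z$ that is independent of $W$. To deliver $W_k$, Server $n$ sends an answer $A_n^{[k]}$, which is a function of $(S_n,Z)$ with values in a finite set $\mathcal A_n$. Write $A^{[k]}=(A_1^{[k]},\dots,A_N^{[k]})$. As in [1], we require for all $k$
$$\text{[Correctness]}\quad H(W_k\mid A^{[k]})=0,\qquad\quad\text{[Privacy]}\quad (A^{[k]},W_k)\sim(A^{[1]},W_1).$$
Thus one decoder $G$ satisfies $G(A^{[k]})=W_k$ for all $k$. The rate is
$$R=\frac{L}{\sum_nD_n},\qquad D_n=\log_q|\mathcal A_n|.$$

A scheme has a *linear decoder* if the $\mathcal A_n$ are $\mathbb F_p$-vector spaces and $G$ is $\mathbb F_p$-linear. It is a *linear scheme* if, in addition, $Z$ is uniform on an $\mathbb F_p$-vector space and the answers are $\mathbb F_p$-linear in $(S_n,Z)$. This includes schemes that are linear over $\mathbb F$ or any subfield.

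The capacity $C$ is the supremum of $R$ over all $L$, $N$, storage matrices and schemes. Restricting to linear decoders gives $C_{\rm dec}$, and restricting to linear schemes gives $C_{\rm lin}$. Clearly $C_{\rm lin}\le C_{\rm dec}\le C$.

## 3 Results

Throughout, let
$$\rho_M=2^{-(M-1)/7}.$$
We start with the main result.

**Theorem 1.** *For every $q$ and $9\le M<K$,*
$$(1-\rho_M)^K\le C_{\rm dec}\le C\le\frac{1-q^{-M}}{1-q^{-K}}.$$
*The lower bound is achieved with at most $p^{(M-1)K}$ servers, each sending one symbol of $\mathbb F$.*

The proof is in Section 4. Since $(1-\rho_M)^K\ge1-K\rho_M$, the capacity tends to $1$ whenever $M-7\log_2K\to\infty$. The two bounds also give the order of the exponent.

**Corollary 1.** *If $14\log_2K+1\le M<K$, then $\frac12q^{-M}\le1-C\le2^{-(M-1)/14}$.*

If the servers store a constant fraction of the data, their number need not grow with $K$.

**Corollary 2.** *For every $q$ and $\mu,\epsilon\in(0,1)$ there are $N_0,K_0$ such that rate $1-\epsilon$ is achievable with $N_0$ servers whenever $K\ge K_0$ and $M\ge\mu K$.*

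*Proof:* Choose $K_0$ so large that $M_0=\lfloor\mu K_0/2\rfloor\ge9$ and $K_0\rho_{M_0}\le\epsilon$. Divide the messages into at most $2K/K_0$ groups of size $K_0$, padding with dummy messages. Store every group on the same servers with the code of Theorem 1 for $(K_0,M_0)$. This uses at most $\mu K$ combinations per server. Run the scheme on the group of the desired message. The joint distribution of the answers and the delivered message does not depend on the group. ∎

Next we show that logarithmic storage is necessary if the decoder is linear.

**Theorem 2.** *For every $q$ and $M<K$,*
$$C_{\rm dec}\le\frac{m(q^M-1)}{(q-1)K}.$$
*If $M\ge9$, then also $C_{\rm dec}\ge1/(2+8K\rho_M)$.*

Linear schemes gain at most a factor $m$ over replication.

**Theorem 3.** *For every $q=p^m$ and $M<K$,*
$$\frac MK\le C_{\rm lin}\le\frac{mM}{K+(m-1)M}.$$
*In particular, $C_{\rm lin}=M/K$ over prime fields. For fixed $K,M,m$, the upper bound is the limit of $C_{\rm lin}$ as $p\to\infty$.*

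Theorems 2 and 3 are proved in Sections 5 and 6. Together with Theorem 1, they give the following separation.

**Corollary 3.** *Fix $q$ and $R\in(0,1)$. As $K\to\infty$, the least $M$ that allows rate $R$ is $\Theta(K)$ for linear schemes and $\Theta(\log K)$ for schemes with a linear decoder.*

Finally, the upper bound of Theorem 2 does not hold for general decoders.

**Theorem 4.** *Fix $K$, let $M=1$, and let $q$ be prime. Then $C_{\rm dec}=1/K$, but $C\to1$ as $q\to\infty$.*

The proof is in Section 7.

## 4 Proof of Theorem 1

### 4.1 Converse

We adapt the cut-set argument of [1, Lemma 1]. For nonzero $v\in\mathbb F^K$, let $\mathcal N_v=\{n:\mathbf E_nv\ne0\}$ and choose $k$ with $v_k\neq0$. For any $\omega\in\mathbb F^L$, replacing $W$ by $W+v\omega^{\mathsf T}$ preserves the distribution of $W$ and the storage of all servers outside $\mathcal N_v$. It shifts $W_k$ by $v_k\omega$. Hence $W_k$ is independent of those servers' storage together with $Z$, and correctness gives
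$$L\le\sum_{n\in\mathcal N_v}D_n.$$
Each server belongs to at most $q^K-q^{K-M}$ of the sets $\mathcal N_v$. Adding over $v$ gives
$$(q^K-1)L\le(q^K-q^{K-M})\sum_nD_n,$$
which is the upper bound.

### 4.2 Achievability

Let us start with three lemmas. The first is the masking step of [1], which does not need linear answers.

**Lemma 1.** *Let $G:\bigoplus_n\mathcal A_n\to\mathbb F^L$ be $\mathbb F_p$-linear. Suppose there are functions $f_n^{[k]}$ such that*
$$G\big(f_1^{[k]}(S_1),\dots,f_N^{[k]}(S_N)\big)=W_k\quad\text{for all }W\text{ and }k.$$
*Then there is a PID scheme with alphabets $\mathcal A_n$ and decoder $G$. It is linear if the $f_n^{[k]}$ are $\mathbb F_p$-linear.*

*Proof:* Let $Z=(Z_n)_n$ be uniform on $\ker G$, and set $A_n^{[k]}=f_n^{[k]}(S_n)+Z_n$. Given $W$, the vector $A^{[k]}$ is uniform on $G^{-1}(W_k)$. This gives both correctness and privacy. ∎

The second lemma generalizes (1). Let $P$ be a power of $p$, possibly $1$. For a form (homogeneous polynomial) $\delta$ of degree $2P-1$ in $M$ variables over $\mathbb F_p$, define the Hasse derivative
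$$\delta'(y;u)=\text{the coefficient of }s^{P-1}\text{ in }\delta(y+su).$$
For fixed $y$, this is a form of degree $P-1$ in $u$.

**Lemma 2.** *For all $x,u\in\mathbb F_p^M$ and $z\in\mathbb F_p$,*
$$\delta'(x+zu;u)=\delta'(x;u)+z\,\delta(u).$$

*Proof:* Write $\delta(x+su)=\sum_{j=0}^{2P-1}c_js^j$. Then $c_{P-1}=\delta'(x;u)$ and $c_{2P-1}=\delta(u)$. The left side of the identity is the coefficient of $s^{P-1}$ in $\sum_jc_j(z+s)^j$.

Among the terms with $j<P$, only $j=P-1$ contributes, and it gives $c_{P-1}$. For $j=P+i$ with $0\le i<P$, we have $(z+s)^j=(z^P+s^P)(z+s)^i$. So only $i=P-1$ contributes, and it gives $z^Pc_{2P-1}=z\,c_{2P-1}$. ∎

The third lemma chooses the vectors $u$.

**Lemma 3.** *For every prime $p$ and $M\ge9$, there are a power $P$ of $p$ and a set $\mathcal U\subset\mathbb F_p^M$ with $|\mathcal U|\le p^{M-1}$ such that:*

*(a) every function $\mathcal U\to\mathbb F_p$ is the restriction of a form of degree $2P-1$;*

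*(b) the restrictions of the forms of degree $P-1$ make up a space $\mathcal H$ of dimension at most $\rho_M|\mathcal U|$.*

*Proof:* Let $\nu=M-1\ge8$, and let $P$ be the largest power of $p$ with $P\le\nu(p-1)/8$. Then
$$P>\frac{\nu(p-1)}{8p}\ge\frac{\nu}{16}.$$
With $|\alpha|=\sum_i\alpha_i$, define
$$\Lambda_j=\{\alpha\in[0:p-1]^\nu:|\alpha|\le j\},\qquad B_j=|\Lambda_j|,\qquad\mathcal U=\{(1,\alpha):\alpha\in\Lambda_{2P-1}\}.$$

The polynomial $\prod_i\binom{y_i}{\alpha_i}$ has degree $|\alpha|$. It equals $1$ at $\alpha$, and it vanishes at $\beta$ unless $\beta\ge\alpha$ in every coordinate. By triangularity, these polynomials for $\alpha\in\Lambda_{2P-1}$ span all functions on $\Lambda_{2P-1}$. Homogenizing with the first coordinate proves (a).

Setting the first coordinate to $1$ and using $y_i^p=y_i$ shows that $\dim\mathcal H\le B_{P-1}$. It remains to compare $B_{P-1}$ with $|\mathcal U|=B_{2P-1}$. We count with the $\mathfrak{sl}_2$ weights on a product of chains (cf. [9]). Put
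$$w^+(\alpha)=\sum_i(\alpha_i+1)(p-1-\alpha_i),\qquad w^-(\alpha)=\sum_i\alpha_i(p-\alpha_i).$$
Then $w^+(\alpha)-w^-(\alpha)=\nu(p-1)-2|\alpha|$ and $w^-(\alpha)\le(p-1)|\alpha|$.

Give each pair $(\alpha,\beta)$ with $\beta=\alpha+e_i$ the weight $\beta_i(p-\beta_i)$. Adding the weights of the pairs with $\alpha\in\Lambda_j$ in two ways gives $\sum_{\Lambda_{j+1}}w^-=\sum_{\Lambda_j}w^+$. Therefore
$$(p-1)(j+1)(B_{j+1}-B_j)\ \ge\sum_{|\beta|=j+1}w^-(\beta)=\sum_{\alpha\in\Lambda_j}\big(w^+(\alpha)-w^-(\alpha)\big)\ \ge\ \big(\nu(p-1)-2j\big)B_j .$$
For $j\le2P-2$ we have $2j\le\nu(p-1)/2$ and $j+1\le2P$. Hence $B_{j+1}/B_j\ge1+\nu/(4P)$. Since $(1+\nu/(4x))^x$ increases with $x$,
$$\frac{B_{2P-1}}{B_{P-1}}\ge\Big(1+\frac\nu{4P}\Big)^P\ge5^{\nu/16}\ge2^{\nu/7}.$$
The last step uses $5^7>2^{16}$. This proves (b). ∎

We are now ready to give the scheme, which works for any number $K\ge1$ of messages. All storage coefficients will lie in $\mathbb F_p$. We may therefore assume $q=p$, since in general the scheme can be applied to each of the $m$ coordinates of $\mathbb F$ over $\mathbb F_p$.

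**Storage.** There is one server for each $\mathbf u=(u_1,\dots,u_K)\in\mathcal U^K$. Its storage matrix has columns $u_1,\dots,u_K$. Each server sends one symbol, so the answers form a function on $\mathcal U^K$, that is, an element of $(\mathbb F_p^{\mathcal U})^{\otimes K}$.

**Decoder.** Let $1_w$ be the indicator function of $w\in\mathcal U$. Choose $\mathcal J\subset\mathcal U$ such that the $1_w$ with $w\in\mathcal J$ form a basis of $\mathbb F_p^{\mathcal U}/\mathcal H$. Let $G_0:\mathbb F_p^{\mathcal U}\to\mathbb F_p^{\mathcal J}$ be the linear map that vanishes on $\mathcal H$ and sends $1_w$ to $e_w$ for $w\in\mathcal J$. Set
$$G=G_0^{\otimes K},\qquad L=|\mathcal J|^K.$$
The symbol positions of the messages are indexed by $\mathbf w\in\mathcal J^K$. Let $x_j^{\mathbf w}$ be the symbol of $W_j$ at position $\mathbf w$. Then Server $\mathbf u$ knows, for every $\mathbf w$, the vector
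$$y_{\mathbf u}^{\mathbf w}=\sum_{j=1}^Kx_j^{\mathbf w}u_j\in\mathbb F_p^M.$$

**Answers.** For $w\in\mathcal J$, use Lemma 3(a) to choose a form $\delta_w$ of degree $2P-1$ that equals $1_w$ on $\mathcal U$. To deliver $W_k$, Server $\mathbf u$ computes
$$f_{\mathbf u}^{[k]}=\sum_{\substack{\mathbf w\in\mathcal J^K\\ w_j=u_j\ \text{for all } j\ne k}}\delta'_{w_k}\big(y^{\mathbf w}_{\mathbf u};u_k\big). \tag{2}$$
The sum may be empty.

**Correctness.** Consider the contribution of one position $\mathbf w$ to (2). It is supported on the servers $\mathbf u$ that agree with $\mathbf w$ outside coordinate $k$. At all of them,
$$y_{\mathbf u}^{\mathbf w}=\xi+x_k^{\mathbf w}u_k,\qquad\text{where }\xi=\sum_{j\ne k}x_j^{\mathbf w}w_j$$
does not depend on $u_k$. By Lemma 2, the contribution is
$$1_{w_1}\otimes\dots\otimes1_{w_{k-1}}\otimes\big(\delta'_{w_k}(\xi;\cdot)+x_k^{\mathbf w}1_{w_k}\big)\otimes1_{w_{k+1}}\otimes\dots\otimes1_{w_K}.$$
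Since $\delta'_{w_k}(\xi;\cdot)\in\mathcal H$, the decoder maps this to $x_k^{\mathbf w}e_{\mathbf w}$. Adding over $\mathbf w$ gives $G(f^{[k]})=W_k$.

Lemma 1 now gives a PID scheme of rate
$$\Big(\frac{|\mathcal J|}{|\mathcal U|}\Big)^K=\Big(1-\frac{\dim\mathcal H}{|\mathcal U|}\Big)^K\ge(1-\rho_M)^K .$$
This completes the proof of Theorem 1. ∎

*Remark: The example in Section 1 is the same scheme with $p=P=2$ and $\mathcal U$ the set of vectors of weight three. There $\delta_w=\prod_{i:w_i=1}y_i$ and $\dim\mathcal H\le M$.*

## 5 Proof of Theorem 2

### 5.1 Converse

Choose a basis of each $\mathcal A_n$, and number the resulting $T=m\sum_nD_n$ answer coordinates by $a\in[1:T]$. Then $R=mL/T$. Write $\mathbf E_a$ for the storage matrix of the server that sends coordinate $a$.

Fix a value of $Z$ that has positive probability. Since the decoder is linear, there are vectors $g_a\in\mathbb F^L$, independent of $k$, and functions $\phi_a^{[k]}:\mathbb F^{M\times L}\to\mathbb F_p$ such that
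$$\sum_a\phi_a^{[k]}(\mathbf E_aW)\,g_a=W_k\quad\text{for all }W\text{ and }k. \tag{3}$$
Subtracting the case $W=0$, we may assume $\phi_a^{[k]}(0)=0$.

Let $c_{a,j}$ be column $j$ of $\mathbf E_a$. Taking $W=te_je_\ell^{\mathsf T}$ with $t\in\mathbb F$ gives
$$\sum_a\phi_a^{[k]}(t\,c_{a,j}e_\ell^{\mathsf T})\,g_a=t\,1(j=k)\,e_\ell. \tag{4}$$
For $c\in\mathbb F^M$, define
$$\psi_a^{k,\ell}(c)=-\sum_{t\ne0}t^{-1}\phi_a^{[k]}(t\,c\,e_\ell^{\mathsf T}).$$
Multiply (4) by $-t^{-1}$ and add over $t\ne0$. Since $-(q-1)=1$ in $\mathbb F$, we obtain
$$\sum_ag_a\otimes\big(\psi_a^{k,\ell}(c_{a,j})\big)_{j\in[1:K]}=e_\ell\otimes e_k. \tag{5}$$

Each $\psi=\psi_a^{k,\ell}$ satisfies $\psi(\lambda c)=\lambda\psi(c)$ for all $\lambda\in\mathbb F$. Such functions form a space of dimension $(q^M-1)/(q-1)$. So as $k$ and $\ell$ vary, the $a$-th term of (5) stays in a space of at most this dimension. The right sides of (5) span a space of dimension $KL$. Hence
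$$KL\le T\,\frac{q^M-1}{q-1},$$
which is the claimed bound.

### 5.2 Achievability

Let $K_0=\lfloor1/(2\rho_M)\rfloor$. Since $\rho_M<1/2$, we have $K_0\ge1/(4\rho_M)$. For $K_0$ messages, the scheme of Section 4.2 has rate at least $1-K_0\rho_M\ge1/2$.

Divide the messages into $\lceil K/K_0\rceil\le1+4K\rho_M$ groups of size $K_0$, padding with zeros, and give each group its own servers. The servers of the group containing $W_k$ compute (2), and all others compute $0$. The decoder adds the outputs of the group decoders. Lemma 1 gives a scheme of rate at least $1/(2+8K\rho_M)$. ∎

## 6 Proof of Theorem 3

For $g\in\mathbb F^L$, write $\hat g=(g,g^{(1)},\dots,g^{(m-1)})\in\mathbb F^{mL}$. Let $V_a\subset\mathbb F^K$ be the row space of $\mathbf E_a$. Both directions of the proof use the following condition.

(Alignment Condition) *For all $k$ and $\ell$ there are $v_a^{k,\ell}\in V_a$ such that*
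$$\sum_{a=1}^T\hat g_a\otimes v_a^{k,\ell}=(e_\ell,0,\dots,0)\otimes e_k. \tag{6}$$

### 6.1 Converse

For a linear scheme, take $Z=0$ in (3). Each $\phi_a^{[k]}$ is then $\mathbb F_p$-linear. So there is $v_a^{k,\ell}\in V_a$ such that
$$\phi_a^{[k]}(t\,c_{a,j}e_\ell^{\mathsf T})=\mathrm{Tr}\big(t\,(v_a^{k,\ell})_j\big)\quad\text{for all }t\text{ and }j.$$
Both sides of (4) are now polynomials in $t$ of degree less than $q$. Comparing the coefficients of $t^{p^r}$ gives
$$\sum_a(v_a^{k,\ell})_j^{\,p^r}\,g_a=1(r=0,\ j=k)\,e_\ell,\qquad r\in[0:m-1].$$
Raising all entries to the power $p^{m-r}$ gives (6).

The decoder is onto, so the $g_a$ span $\mathbb F^L$ over $\mathbb F_p$. The span of the $\hat g_a$ therefore contains $(te_\ell,t^pe_\ell,\dots,t^{p^{m-1}}e_\ell)$ for all $t$ and $\ell$. The functions $t,t^p,\dots,t^{p^{m-1}}$ are linearly independent, so the $\hat g_a$ span $\mathbb F^{mL}$ over $\mathbb F$.

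Enlarge each $V_a$ to have dimension exactly $M$, and set
$$\Omega=\sum_a\hat g_a\otimes V_a,\qquad\dim\Omega\le MT.$$
Consider the projection of $\Omega$ that deletes the first of the $m$ blocks of $\mathbb F^{mL}$. By (6), its kernel has dimension $KL$. Some $(m-1)L$ of the projected vectors $\hat g_a$ are independent, so its image has dimension at least $(m-1)LM$. Thus
$$MT\ge KL+(m-1)ML,\qquad R=\frac{mL}{T}\le\frac{mM}{K+(m-1)M}.$$

### 6.2 Achievability

Rate $M/K$ is achieved by cyclic replication, as in [1]. View each message as $M$ symbols of an extension field with at least $K$ elements. Let $K$ servers store the $K$ cyclic windows of $M$ messages, and let $G$ be an $M\times K$ matrix in which any $M$ columns are independent. The $M$ holders of $W_k$ invert their columns of $G$, the others compute $0$, and Lemma 1 applies.

Now let $m\ge2$ and $p>M$. We first note that (6) suffices for rate $mL/T$. Take $T$ servers, and let Server $a$ compute
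$$\sum_\ell\mathrm{Tr}\big(v_a^{k,\ell}\cdot We_\ell\big)\in\mathbb F_p.$$
For any $x\in\mathbb F^K$, (6) gives
$$\sum_a\mathrm{Tr}(v_a^{k,\ell}\cdot x)\,g_a=\sum_{r=0}^{m-1}\Big(\sum_a(v_a^{k,\ell}\cdot x)\,g_a^{(m-r)}\Big)^{(r)}=x_ke_\ell .$$
So Lemma 1 applies, with the decoder defined by the $g_a$.

To satisfy (6), we align the conjugates of the $g_a$ by means of monomials, in the spirit of asymptotic interference alignment [10]. Let $d+1=\lfloor(p-1)/M\rfloor$. Let $s(X)$ be the vector of all monomials of degree at most $d$ in the entries of an $M\times K$ matrix $X$. Its length is $\sigma=\binom{d+MK}{MK}$. The corresponding count for degree $d+1$ is
$$\sigma^+=\sigma\Big(1+\frac{MK}{d+1}\Big).$$
We will choose $\mathbf E_a\in\mathbb F^{M\times K}$ and $\tau_a\in\mathbb F^M$, and set
$$g_a=\tau_a\otimes s(\mathbf E_a^{(1)})\otimes\dots\otimes s(\mathbf E_a^{(m-1)}),\qquad L=M\sigma^{m-1}.$$

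**Step 1: reduction to interpolation.** For $r\in\mathbb Z_m$, introduce a vector $t_r$ of $M$ variables and an $M\times K$ matrix $X_r$ of variables. Let $\mathcal P_r$ be the space of $M$-tuples of polynomials spanned by the products
$$\big(\text{an entry of }t_r\otimes s(X_{r+1})\otimes\dots\otimes s(X_{r+m-1})\big)\cdot\big(\text{a column of }X_0\big).$$
The sum $\mathcal P=\bigoplus_r\mathcal P_r$ is direct, because $\mathcal P_r$ is linear in $t_r$ and does not involve the other $t_{r'}$. The $LK$ generators of $\mathcal P_0$ are linearly independent.

Suppose that evaluation at the $T$ points
$$(t_r,X_r)_r=(\tau_a^{(r)},\mathbf E_a^{(r)})_r,\qquad a\in[1:T], \tag{7}$$
is injective on $\mathcal P$. Then every linear functional on $\mathcal P$ has the form $F\mapsto\sum_a\lambda_a^{\mathsf T}F(\text{point }a)$ with $\lambda_a\in\mathbb F^M$. Take the functional that is $1$ on generator $(\ell,k)$ of $\mathcal P_0$, and $0$ on the other generators of $\mathcal P_0$ and on all $\mathcal P_r$ with $r\ne0$. This gives (6) with $v_a^{k,\ell}=\lambda_a^{\mathsf T}\mathbf E_a$.

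**Step 2: unconstrained points.** We first find points over the algebraic closure of $\mathbb F$, ignoring the constraint (7). Each $\mathcal P_r$ can be treated separately, by using points with $t_{r'}=0$ for all $r'\ne r$.

For $r\ne0$, each coordinate of an element of $\mathcal P_r$ is linear in $t_r$. It has degree at most $d+1$ in $X_0$, and degree at most $d$ in each of $m-2$ other matrices. Such polynomials form a space of dimension $M\sigma^+\sigma^{m-2}$, so this many points suffice.

An element of $\mathcal P_0$ has the form $X_0Bt_0$. Here $B$ is a $K\times M$ matrix with entries in a $\sigma^{m-1}$-dimensional space of polynomials in $X_1,\dots,X_{m-1}$. Choose $\sigma^{m-1}$ interpolation points for that space. At each of them, use $K$ pairs $(X_0,t_0)$. The matrices $X_0$ select the $K$ cyclic windows of $M$ rows, and any $M$ of the vectors $t_0$ are independent. If all the values vanish, then each row of $B$ is orthogonal to $M$ independent vectors. So $B$ vanishes at every interpolation point, and $B=0$.

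In total, evaluation is injective at some set of
$$T=K\sigma^{m-1}+(m-1)M\sigma^+\sigma^{m-2}$$
points.

**Step 3: points of the form (7).** By Step 2, some minor of order $\dim\mathcal P$ of the evaluation matrix is a nonzero polynomial in the coordinates of $T$ unconstrained points. Each point contributes $M$ rows, so this minor has degree at most $M(d+1)<p$ in each variable.

The substitution (7) replaces each group of variables $y_0,\dots,y_{m-1}$ by $y,y^p,\dots,y^{p^{m-1}}$. By uniqueness of base-$p$ expansions, it sends distinct monomials to distinct monomials, of degree less than $q$ in each variable. Hence the minor is nonzero for some choice of the $\tau_a$ and $\mathbf E_a$ over $\mathbb F$.

The resulting rate is
$$\frac{mL}{T}=\frac{m}{\frac KM+(m-1)\big(1+\frac{MK}{d+1}\big)},$$
which tends to $mM/(K+(m-1)M)$ as $p\to\infty$. ∎

## 7 Proof of Theorem 4

For $M=1$ and $q=p$, Theorems 2 and 3 give $C_{\rm dec}=1/K$. For the second claim, the servers first mask their values and then quantize them. The exponents below follow a pattern used for repair by Ye and Barg [11]. Quantizing a prime field into intervals is the technique of Con and Tamo [4].

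Let $L=1$, fix an integer $r\ge2$, and set
$$h=r^K,\qquad b=\lceil p^{1/h}\rceil,\qquad Q=2(K+1)b.$$
Write each $i\in[0:h-1]$ in base $r$ as $i=\sum_{j=1}^K i_j$, where $i_j\in r^{j-1}\cdot[0:r-1]$. A *$j$-line* is a set of $r$ indices that differ only in $i_j$. Let $\ell_j(i)$ be the $j$-line through $i$.

**Storage.** Server $i$ stores $S_i=\sum_jb^{i_j}W_j$. Each $j$-line $\ell$ also has a server, which stores $\sum_{j'\ne j}b^{i_{j'}}W_{j'}$ for any $i\in\ell$. There are $h(1+K/r)$ servers in all.

**Answers.** Let $Z$ consist of one independent uniform symbol $z_\ell$ for each line. To deliver $W_k$, put
$$I_\ell=b^{i-i_k}\sum_{j\ne k}b^{i_j}W_j\quad\text{if }\ell=\ell_k(i),$$
and put $I_\ell=0$ if $\ell$ is not a $k$-line. The server of line $\ell$ computes $\gamma_\ell=z_\ell+I_\ell$. Server $i$ computes
$$\alpha_i=b^{i-i_k}S_i+\sum_jz_{\ell_j(i)}=b^iW_k+\sum_j\gamma_{\ell_j(i)}. \tag{8}$$
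Each server regards its value as an integer $y\in[0:p-1]$ and sends $\lfloor Qy/p\rfloor$.

**Privacy.** The $\gamma_\ell$ are independent and uniform, and they are independent of $W_k$. By (8), the distribution of $(\alpha,\gamma,W_k)$ does not depend on $k$. The answers are a fixed function of $(\alpha,\gamma)$.

**Correctness.** Suppose two outcomes give the same answers, and let $\Delta$ be the difference of their delivered messages. Corresponding values in the two outcomes differ by less than $p/Q$. Write $\|\cdot\|$ for the distance to the nearest integer. By (8),
$$\|b^i\Delta/p\|<\frac{K+1}{Q}=\frac1{2b},\qquad i\in[0:h-1].$$
If $\|x\|<1/(2b)$, then $\|bx\|=b\|x\|$. By induction, $b^{h-1}\|\Delta/p\|<1/(2b)$. Hence $\|\Delta/p\|<1/(2b^h)\le1/(2p)$, and $\Delta=0$ in $\mathbb F_p$.

The rate is
$$\frac{\log p}{h(1+K/r)\log Q}\ \longrightarrow\ \frac1{1+K/r}\qquad(p\to\infty).$$
Since $r$ is arbitrary and $C\le1$, the proof is complete. ∎

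## 8 Discussion

The bound $M/K$ of [1] survives coding across whole messages if the scheme is linear over a prime field. It fails by a factor of order $K/\log K$ once the servers may apply nonlinear functions to what they store. This happens even though the storage code, the decoder and the delivered function are all linear over $\mathbb F_2$.

Our converse for arbitrary decoders is the cut-set bound of Theorem 1, which says little when $M$ is much smaller than $\log K$. In particular, we do not know whether $C\to0$ as $K\to\infty$ with $q$ and $M$ fixed. Theorem 2 shows this for linear decoders, and Theorem 4 shows that a general proof would have to use the size of the field.

The constant in the logarithmic threshold is also open. For binary messages, linear decoders and a fixed rate, it lies between $1$ and $7$.

Finally, our scheme with logarithmic storage uses exponentially many servers and exponentially long messages. Corollary 2 avoids this at the price of storing a constant fraction of the data. The tradeoff between these two points remains to be determined.
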